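# Aging with non-reciprocal couplings on tree-like graphs: a signed detailed balance criterion from the dynamic cavity equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Random non-reciprocal couplings destroy the aging phase of the fully connected spherical spin glass, while some structured ones preserve it and make it oscillate. We ask which couplings allow aging when the spherical 2-spin model is described by the Gaussian dynamic cavity equations on a given finite graph. These equations are exact in the limit of large, locally tree-like covers of that graph. We assume that the graph is connected, that all degrees are at least three, and that every edge carries a non-zero real coupling in both directions.

If the two couplings on each edge have the same sign, we prove that the critical temperature is positive if and only if they satisfy Kolmogorov's cycle condition. For arbitrary signs, a positive critical temperature forces $\theta_iJ_{ij}=\theta_jJ_{ji}$ for some non-zero real weights $\theta_i$. This holds on every regular graph, and for generic products $J_{ij}J_{ji}$ on the other graphs. In all these cases, the correlation below the critical temperature follows the Cugliandolo–Dean aging law, without oscillations. Weights of both signs do occur: two antagonistic factions age if one of them is connected, has at least two independent cycles, and satisfies an explicit dominance inequality.

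## 1 Introduction

Many disordered systems relax more and more slowly as the time since their preparation grows. The spherical 2-spin model is the simplest one in which this aging can be computed [1, 2]. In neural and ecological networks, however, the action of one unit on another generally differs from the reverse action. Crisanti and Sompolinsky found that any amount of random asymmetry removes the finite-temperature transition of the fully connected model [3] (see also [4]). Structured asymmetry can behave differently. Aging survives a uniform drift on a lattice [5]. Two identical spherical spin glasses coupled antagonistically age while oscillating, as predicted in [6] and recently proved by Auffinger and Biswas [7]. Each of these works treats a particular family of couplings.

Less is known on sparse graphs. For reciprocal couplings, the spherical model can be solved by diagonalization [8]. Tarabolo and Dall'Asta [9] introduced the Gaussian Expansion Cavity Method (GECaM), a closed set of equations for cavity responses and correlations that can be run on any finite graph with any couplings. They used it to recover aging on random regular graphs with reciprocal couplings. A more general dynamic cavity formalism is developed in [10]. In the GECaM equations, responses propagate with the weights $J_{ij}J_{ji}$ and correlations with the weights $J_{ij}^2$. This raises a question that, to our knowledge, has not been asked: *for which couplings on a given graph do these equations age at positive temperature?*

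The present work shows that aging requires the two propagations to become marginal together, which is a very rigid condition. Call the couplings *balanced* if there are non-zero real numbers $\theta_i$ such that

$$\theta_iJ_{ij}=\theta_jJ_{ji}\quad\text{on every edge.}\tag{1}$$

Equivalently, the product of the couplings around each cycle is the same in both directions. The signs of the $\theta_i$ split the nodes into two *factions* $V_\pm$, one ascending and the other descending a common quadratic function. With a single faction, (1) describes a reciprocal system with unequal local temperatures (cf. [11]).

We consider connected graphs of minimum degree at least three, with non-zero couplings in both directions. If some product $J_{ij}J_{ji}$ is negative, we also assume a non-degeneracy condition, which always holds on regular graphs. We prove that if the critical temperature $D_c$ is positive, then the couplings are balanced. Moreover, at every temperature $D<D_c$ and for every $r>1$, the correlation function obeys

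$$\lim_{t\to\infty}C(rt,t)=\Big(1-\frac D{D_c}\Big)\Big(\frac{2\sqrt r}{1+r}\Big)^{3/2}.\tag{2}$$

Conversely, balance is sufficient when there is one faction. With two factions we give a sufficient condition, and we show that balance alone is not enough.

The closest mathematical results concern self-adjoint or positive operators on covering trees. Their Green functions are algebraic [12, 13], and square-root edges are established in [14, 15, 16]. Their relation to Gaussian belief propagation, which rests on unwrapping the graph [17], is studied in depth in [18]. Our operator is neither self-adjoint nor positive, so the reality of its edge and its symmetry have to be derived.

Several ideas are borrowed. Locating a non-Hermitian spectrum through the square-summability of the resolvent goes back at least to Lehner [19], and has a cavity counterpart in [20]. Section 3.1 uses Wielandt's equality argument [21], and a related analysis of phases appears in the self-adjoint setting of [16]. Our degenerate instances resemble the configurations that produce point spectrum [12, 22]. The spectral enclosure that opens Section 3.3 is standard for block operator matrices [23].

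Section 2 solves the cavity equations on the covering tree and expands them at the stability threshold. Section 3 states and derives the results. A combinatorial argument and the long-time asymptotics are given in the Supplemental Material.

### 1.1 Notation

Throughout, $G=(V,E)$ is a finite connected simple graph with $N$ nodes, all of degree at least three. The couplings $J_{ij}$ and $J_{ji}$ are real and non-zero on every edge, and $(G,J)$ is called an *instance*. A directed edge $e=(i,j)$ leaves $i$ and enters $j$. We write $\bar e=(j,i)$, $J_e=J_{ij}$ and $w_e=w_{ij}=J_{ij}J_{ji}$. A *turn* $e\to f$ is a pair $e=(i,j)$, $f=(j,k)$ with $k\ne i$. A star denotes the complex conjugate or the adjoint. Constants implicit in $O(\cdot)$ and $\lesssim$ may depend on the instance and on fixed parameters.

An instance is *sign-symmetric* if all $w_e>0$. It is *degenerate* if there are a non-empty set $Q\subset V$ and a complex $z\neq0$ such that at least $|Q|$ components of $G-Q$ are trees whose coupling matrices have the eigenvalue $z$. Section S1 shows that no instance on a regular graph is degenerate. It also shows that on any $G$, degeneracy depends only on the products $w_e$ and occurs for a Lebesgue-null set of them.

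## 2 Methods

### 2.1 Cavity equations for the non-reciprocal spherical model

We consider the dynamics

$$\dot x_i=-\lambda(t)x_i+\sum_{j\in\partial i}J_{ij}x_j+\eta_i,\qquad\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t'),\tag{3}$$

started from independent standard Gaussian variables. The GECaM equations [9] are

$$\partial_tR_{i\setminus j}(t,t')=-\lambda(t)R_{i\setminus j}(t,t')+\sum_{k\in\partial i\setminus j}w_{ik}\int_{t'}^tR_{k\setminus i}(t,u)R_{i\setminus j}(u,t')\,du+\delta(t-t'),\tag{4}$$

$$\begin{aligned}\partial_tC_{i\setminus j}(t,t')={}&-\lambda(t)C_{i\setminus j}(t,t')+\sum_{k\in\partial i\setminus j}w_{ik}\int_0^tR_{k\setminus i}(t,u)C_{i\setminus j}(u,t')\,du\\&+2DR_{i\setminus j}(t',t)+\sum_{k\in\partial i\setminus j}J_{ik}^2\int_0^{t'}R_{i\setminus j}(t',u)C_{k\setminus i}(t,u)\,du,\end{aligned}\tag{5}$$

with causal responses and $C_{i\setminus j}(0,t')=R_{i\setminus j}(t',0)$. The full quantities $R_i,C_i$ obey the same equations with sums over all of $\partial i$. We set $C=N^{-1}\sum_iC_i$ and fix $\lambda(t)$ by the constraint $C(t,t)=1$.

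Let $\mathcal T$ be the universal covering tree of $G$, and let $A$ be the operator on $\ell^2(\mathcal T)$ obtained by lifting the couplings. Run (3) on $\mathcal T$, or on one of its branches. By linearity, each neighbour $k$ of a vertex $i$ satisfies

$$x_k(t)=x_{k\setminus i}(t)+J_{ki}\int_0^tR_{k\setminus i}(t,u)x_i(u)\,du,$$

where $x_{k\setminus i}$ is the process on the detached branch. These detached processes are independent of one another, of $x_i(0)$ and of $\eta_i$. Substitution in (3) gives (4) and (5). For continuous $\lambda$, these are Volterra equations, with a unique solution by Gronwall's lemma. The cavity solution on $G$ is therefore the exact solution on $\mathcal T$.

Call an operator *periodic* if it commutes with the deck transformations. Fix one lift $\tilde\imath$ of each node, and for periodic $X$ put

$$\tau(X)=\frac1N\sum_iX_{\tilde\imath\tilde\imath},\qquad\|X\|_2^2=\tau(XX^*)=\tau(X^*X).$$

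Let $s=\max\{\operatorname{Re}z:z\in\operatorname{spec}A\}$, and define

$$H(t,t')=e^{-s(t+t')}\,\tau\big(e^{tA}e^{t'A^\top}\big),\qquad h(t)=H(t,t).\tag{6}$$

With $\varphi(t)=\exp\big(2\int_0^t(\lambda-s)\big)$, variation of constants gives, for $t\ge t'$,

$$\sqrt{\varphi(t)\varphi(t')}\;C(t,t')=H(t,t')+2D\int_0^{t'}\varphi(u)H(t-u,t'-u)\,du.\tag{7}$$

As in [1], the constraint becomes a linear convolution equation,

$$\varphi=h+2D\,h*\varphi.\tag{8}$$

Its unique solution is smooth and positive, and it determines $\lambda$.

Equations (6)–(8) also hold on any finite cover of $G$, with $\tau$ the normalized trace and the constraint imposed on average. Along locally tree-like covers, the traces of monomials in the coupling matrix and its transpose converge to their values on $\mathcal T$. The norms stay bounded, so the correlation converges to $C(t,t')$ at fixed times.

### 2.2 Critical temperature and stationary phase

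Define

$$\chi=\int_0^\infty h(t)\,dt\in(0,\infty],\qquad D_c=\frac1{2\chi}.\tag{9}$$

Suppose $D>D_c$. By the definition of $s$, $h$ grows more slowly than any exponential. Hence there is $\varepsilon>0$ with $2D\int_0^\infty e^{-\varepsilon t}h(t)\,dt=1$. The renewal theorem [24], applied to (8), shows that $e^{-\varepsilon t}\varphi(t)$ has a finite positive limit. Since $|H(t,t')|\lesssim e^{\varepsilon(t+t')/4}$, Eq. (7) gives

$$|C(t,t')|\lesssim e^{-\varepsilon|t-t'|/4}\quad\text{for all }t,t'.$$

By dominated convergence, $C(t'+u,t')$ also has a limit as $t'\to\infty$. Thus there is no aging above $D_c$. In particular, if $\chi=\infty$ there is none at any positive temperature.

### 2.3 Cavity responses in Laplace space

Let $\mathcal G(z)=(z-A)^{-1}$, $g_i=\mathcal G_{\tilde\imath\tilde\imath}$ and $F(z)=\|\mathcal G(z)\|_2^2$. For $e=(i,j)$ and large $|z|$, let $R_e(z)$ be the Laplace transform of $R_{j\setminus i}$ at $\lambda=0$. The Schur complement formula on the tree gives

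$$\frac1{R_e}=z-\sum_{f:\,e\to f}w_fR_f,\qquad\frac1{g_i}=z-\sum_{e\text{ leaving }i}w_eR_e.\tag{10}$$

Along a non-backtracking path $e_1,\dots,e_n$ from $v$ to $v'$, it also gives

$$\mathcal G_{vv'}=g_v\prod_{l=1}^nJ_{e_l}R_{e_l}.\tag{11}$$

For $e=(i,j)$ put $u_e=w_eg_iR_e$. Then (10) yields Aomoto's identities [12]

$$u_e=u_{\bar e},\qquad g_j=(1+u_e)R_e,\qquad u_e(1+u_e)=w_eg_ig_j,\qquad zg_i=1+\sum_{e\text{ leaving }i}u_e.\tag{12}$$

By (11), the $R_e$ continue meromorphically to $\operatorname{Re}z>s$, and these identities persist there. The $R_e$ are algebraic, because the polynomial system $R_e=z^{-1}(1+R_e\sum_fw_fR_f)$ has an invertible Jacobian at $z^{-1}=0$, $R=0$. Near any point $z_0$ with $\operatorname{Re}z_0=s$, they are therefore meromorphic functions of a Puiseux variable $p$, where

$$z=z_0+p^m.$$

The half-plane corresponds to $|\arg p|<\pi/2m$. We take $m$ *minimal*, so that no $m$-th root of unity $\omega\neq1$ satisfies $R_e(\omega p)\equiv R_e(p)$ for all $e$.

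We also use Haagerup's inequality [25, Lemma 1.5]: on a finitely generated free group, convolution by $\psi$ has norm at most $2\big(\sum_x|\psi(x)|^2(1+|x|)^4\big)^{1/2}$. The deck group is free, and a periodic kernel is an $N\times N$ matrix of convolutions. Hence

$$\|X\|^2\lesssim\sum_i\sum_{v\in\mathcal T}\big(1+\operatorname{dist}(\tilde\imath,v)\big)^4|X_{\tilde\imath v}|^2.\tag{13}$$

### 2.4 Expansion at the stability threshold

In this subsection we assume that $\chi<\infty$ and that the instance is sign-symmetric or non-degenerate. We fix $z_0\in\operatorname{spec}A$ with $\operatorname{Re}z_0=s$.

#### 2.4.1 Finiteness of the resolvent entries

The tree is bipartite, so $A$ and $-A$ are conjugate by a diagonal matrix of signs. Hence $1=\tau(e^{tA}e^{-tA})\le\|e^{tA}\|_2^2$, that is, $h(t)\ge e^{-2st}$. Since $\chi<\infty$, this forces $s>0$.

For $\delta>0$ we have $\|\mathcal G(z_0+\delta)\|_2\le\int_0^\infty e^{-\delta t}h(t)^{1/2}dt$. Splitting the integral at a large time and applying Cauchy–Schwarz to the tail gives

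$$F(z_0+\delta)=o(1/\delta)\qquad(\delta\downarrow0).\tag{14}$$

Moreover $|\partial_z\mathcal G_{vv'}|=|(\mathcal G^2)_{vv'}|\le NF$. A negative power of $p$ in $\mathcal G_{vv'}$ would contradict (14). So every $\mathcal G_{vv'}$, and hence every $u_e$, is holomorphic at $p=0$. From now on these functions are written in the variable $p$.

#### 2.4.2 Poles of the cavity responses

The cavity responses can still have poles. Call a node $j$ *singular* if $R_f$ has a pole at $p=0$ for some $f=(j,k)$, and *ordinary* otherwise.

Let $j$ be singular. Then $g_k=(1+u_f)R_f$ gives $u_f(0)=-1$. For any other edge $f'=(j,l)$, Eq. (11) gives $\mathcal G_{kl}=u_fJ_{f'}R_{f'}/J_f$ along the path through $j$, so $R_{f'}$ has no pole. The neighbour $k$ is thus unique, and we call it $\pi(j)$. It also follows that $g_j(0)=0$ and $u_{f'}(0)=0$. At an ordinary node, (10) shows that $g_j(0)\ne0$. For $e=(i,j)$, Eq. (10) shows that $R_e(0)=0$ exactly when $j$ is singular and $i\neq\pi(j)$.

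To remove the poles, write $R_e=b_e/a_e$ and introduce a coordinate $\xi_e$ by

$$(a_e,b_e,\xi_e)=\begin{cases}(1,\;R_e,\;R_e)&\text{if }R_e\text{ has no pole at }0,\\(1/R_e,\;1,\;-1/R_e)&\text{otherwise.}\end{cases}$$

Set $\gamma_{ef}=b_e/a_f$ if $e\to f$, and $\gamma_{ef}=0$ otherwise. When $e\to f$ and $R_f$ has a pole,

$$\frac1{\gamma_{ef}}=a_f\Big(z-\sum_{f'\ne f:\;e\to f'}w_{f'}R_{f'}\Big)-w_f.$$

In all cases, therefore, $a$, $b$ and $\gamma$ are holomorphic functions of $(z,\xi)$ near $(z_0,\xi(0))$.

Call a turn *allowed* if $\gamma_{ef}(0)\ne0$. The turn $(i,j)\to(j,k)$ is allowed exactly when $j$ is ordinary or $\pi(j)\in\{i,k\}$. In particular, the reverse of an allowed turn is allowed, and the allowed turns at a node connect all the edges at that node.

With $c_e=g_i/a_e$ for $e=(i,j)$, Eq. (11) becomes

$$\mathcal G_{vv'}=c_{e_1}J_{e_1}\Big(\prod_{l=1}^{n-1}\gamma_{e_le_{l+1}}J_{e_{l+1}}\Big)b_{e_n}.\tag{15}$$

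Each $c_e$ equals $g_i$ or $u_e/w_e$, so all factors are holomorphic on a common disc around $p=0$. By the preceding description, neither of the vectors $c(0)$ and $b(0)$ is zero.

#### 2.4.3 Marginality of correlations and responses

Correlations propagate with the matrix

$$B_{ef}(p)=|\gamma_{ef}(p)|^2J_f^2,$$

whose spectral radius we denote by $\rho(p)$. Section S1 proves that $B(0)$ is irreducible. This is the only place where sign-symmetry or non-degeneracy is used.

Summing the squares of (15) gives, for small $p$ with $|\arg p|<\pi/2m$,

$$NF(z)=\sum_i|g_i|^2+\sum_{n\ge0}\sum_{e,f}|c_e|^2J_e^2\,(B^n)_{ef}\,|b_f|^2\;\gtrsim\;\sum_{n\ge0}\rho(p)^n.\tag{16}$$

For the lower bound, let $W=\sum_{n<2|E|}B^n$. Its entries are bounded below by a positive constant near $p=0$, and $W(\sum_nB^n)W\lesssim\sum_nB^n$ entrywise. Finally, the entries of $B^n$ sum to at least $\rho^n$.

Thus $\rho(p)<1$ in this sector, and $\rho(0)\le1$. If $\rho(0)<1$, Eqs. (13) and (15) would keep $\|\mathcal G(z_0+\delta)\|$ bounded as $\delta\downarrow0$. That is impossible at a point of the spectrum. Together with (14) and (16), this gives

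$$\rho(0)=1,\qquad\frac{1-\rho(p)}{p^m}\to\infty\quad(p\downarrow0).\tag{17}$$

Write $\xi(p)=\xi(0)+y\,p^\nu+\cdots$ with $y\ne0$. The Perron root is a simple eigenvalue, so $1-\rho(p)=O(|p|^\nu+|p|^m)$. Hence $\nu<m$, and in particular $m\ge2$.

Now subtract two copies of (10), taken at $p$ and at $p'$, and multiply by $b_e(p)b_e(p')$. The result is

$$\big(1-L(p,p')\big)\big(\xi(p)-\xi(p')\big)=-(p^m-p'^m)\,\beta(p,p'),\tag{18}$$

where

$$L_{ef}(p,p')=\gamma_{ef}(p)\gamma_{ef}(p')\,w_f,\qquad\beta_e(p,p')=b_e(p)b_e(p').$$

Take $p'=0$ and compare the terms of order $p^\nu$. This gives $L(0,0)\,y=y$. The matrix $L$, which propagates responses, is therefore marginal at the same point as $B$.

## 3 Results

We first state what a positive critical temperature implies, and then give conditions under which it occurs. The standing assumptions are those of Section 1.1.

**Theorem 1.** *Let the instance be sign-symmetric or non-degenerate, and suppose $D_c>0$. Then:*

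*(a) The couplings are balanced. Every automorphism of $G$ that preserves the products $w_e$ maps each faction to itself.*

*(b) The only point of $\operatorname{spec}A$ with real part $s$ is $s$ itself, and the spectrum is real near it. There is $c_0>0$ such that $H(rt,t)\sim c_0\,(rt+t)^{-3/2}$ as $t\to\infty$, locally uniformly in $r>0$.*

*(c) The aging law (2) holds for all $0\le D<D_c$ and $r>1$.*

For balanced couplings, the operator $\hat A=|\theta|^{1/2}A|\theta|^{-1/2}$ has entries $\operatorname{sgn}(J_{ij})\sqrt{|w_{ij}|}$. With respect to the lifts of the two factions, it has the form

$$\hat A=\begin{pmatrix}S_+&X\\-X^\top&S_-\end{pmatrix},\qquad S_\pm=S_\pm^\top.$$

**Theorem 2.** *Let the couplings be balanced. Suppose that the subgraph induced on $V_+$ is connected and has at least two independent cycles, and that*

$$\|S_+\|>\|S_-\|+2\|X\|,\tag{19}$$

*where the right side is zero if $V_-$ is empty. Then $D_c>0$.*

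Balanced sign-symmetric couplings have a single faction, so they satisfy these hypotheses with $V_+=V$. This settles the sign-symmetric case completely.

**Corollary 3.** *A sign-symmetric instance has $D_c>0$ if and only if the product of the couplings around every cycle is the same in both directions. In that case (2) holds for all $0\le D<D_c$.*

### 3.1 Signed detailed balance

We continue from Section 2.4, with all quantities evaluated at $p=p'=0$.

**Comparison of the two propagations.** The transposed couplings have the same $R_e$ and the same spectrum. So the matrix $\check B_{ef}=|\gamma_{ef}|^2J_{\bar f}^2$ also has spectral radius at most one. Choose positive Perron vectors with $B\sigma=\sigma$ and $\check B\check\sigma\le\check\sigma$, and put $\hat\sigma_e=(\sigma_e\check\sigma_e)^{1/2}$.

Let $\ell=\max_e|y_e|/\hat\sigma_e$. Since $|L_{ef}|=(B_{ef}\check B_{ef})^{1/2}$, any edge $e$ attaining the maximum satisfies

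$$\ell\hat\sigma_e=|y_e|\le\sum_f|L_{ef}||y_f|\le\ell\sum_f|L_{ef}|\hat\sigma_f\le\ell\hat\sigma_e,$$

where the last step is Cauchy–Schwarz. All the inequalities are equalities. The maximum is therefore also attained after every allowed turn, and by irreducibility on every edge.

Equality in the first two steps gives $L_{ef}y_f/y_e=|L_{ef}|\hat\sigma_f/\hat\sigma_e$. Equality in the last gives $B_{ef}\sigma_f/\sigma_e=\check B_{ef}\check\sigma_f/\check\sigma_e$. Hence $L_{ef}y_f/y_e=B_{ef}\sigma_f/\sigma_e$. Introduce the non-zero numbers

$$\kappa_e=\frac{y_e}{\sigma_e},\qquad\kappa'_e=\kappa_{\bar e}\,\frac{J_e}{J_{\bar e}}.$$

The last identity then reads

$$\kappa_e\,\frac{\gamma_{ef}^*}{\gamma_{ef}}=\kappa'_{\bar f}\qquad\text{for every allowed turn }e\to f.\tag{20}$$

At an ordinary node $j$ we have $\gamma_{ef}=b_e$. So $\kappa_eb_e^*/b_e=\kappa'_{e'}$ for any two distinct edges $e,e'$ entering $j$. Because the degree is at least three, this extends to $e=e'$:

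$$\frac{b_e}{b_e^*}=\frac{\kappa_e}{\kappa'_e}=\frac{\kappa_eJ_{\bar e}}{\kappa_{\bar e}J_e}\qquad\text{for every }e\text{ entering an ordinary node.}\tag{21}$$

**The threshold is real.** Suppose that both ends of $e$ are ordinary. Then $b_e=R_e$ and $b_{\bar e}=R_{\bar e}$. Multiplying (21) by its version for $\bar e$ shows that $R_eR_{\bar e}$ is real. By (12), $u_e=w_eR_eR_{\bar e}(1+u_e)$. This equation excludes $w_eR_eR_{\bar e}=1$, so $u_e$ is real. If instead an end of $e$ is singular, then $u_e\in\{0,-1\}$. Hence all $u_e$ are real, and by (12) so are all the products $z_0g_i$.

If no node is singular, any edge $e=(i,j)$ gives

$$z_0^2=\frac{w_e\,(z_0g_i)(z_0g_j)}{u_e(1+u_e)}\in\mathbb R.$$

If $j$ is singular and $k=\pi(j)$, divide the last identity in (12) by $g_j$, use the third identity, and let $p\to0$. We obtain

$$z_0=\sum_{l\in\partial j\setminus k}w_{jl}\,g_l-w_{jk}\,g_k.\tag{22}$$

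Multiplying by $z_0$ shows again that $z_0^2$ is real. Since $\operatorname{Re}z_0=s>0$, we conclude that $z_0=s$. Equation (22) also shows that the $g_i$ cannot all vanish, so an ordinary node exists.

**Construction of the weights.** The $R_e$ are real for real $z>s$. All Puiseux coefficients are therefore real, and so are $y$ and $\kappa$. Equation (20), applied to an allowed turn and to its reverse, now says that $\kappa_e=\kappa'_{\bar f}$ and $\kappa_{\bar f}=\kappa'_e$.

Suppose that $\kappa_e=\kappa'_e$ for one edge entering a node $j$. The allowed turns connect all the edges at $j$. Hence all the numbers $\kappa_{e'},\kappa'_{e'}$ with $e'$ entering $j$ share one value, which we call $\theta_j$. The condition $\kappa_e=\kappa_e'$ means

$$\kappa_eJ_{\bar e}=\kappa_{\bar e}J_e.$$

It is invariant under reversal of $e$, so it passes from $j$ to every neighbour of $j$. By (21) it holds at an ordinary node, and hence everywhere. For $e=(i,j)$ it is precisely $\theta_jJ_{ji}=\theta_iJ_{ij}$.

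Finally, $\theta_j$ has the sign of $y_e$ for any $e$ entering $j$. An automorphism that preserves the $w_e$ leaves the family $(R_e)$ invariant, and hence leaves $y$ invariant. This proves Theorem 1(a).

### 3.2 Square-root singularity and aging law

We now determine the type of the singularity. The usual convexity argument is not available, because the $w_e$ may have both signs.

Let $M_{ef}(p,p')=\gamma_{ef}(p)\gamma_{ef}(p')J_f^2$, so that $M(p,p^*)=B(p)$. By (1), $L=\Theta M\Theta^{-1}$, where $\Theta$ is diagonal with entry $\theta_j$ at $e=(i,j)$. So $1$ is a simple eigenvalue of $L(0,0)$. It continues to a holomorphic eigenvalue $\mu(p,p')$ with $\mu(p,p^*)=\rho(p)$. Choose left and right eigenvectors $\mathbf l,\mathbf r$, holomorphic in the entries of $L$, with $\mathbf l\cdot\mathbf r=1$.

Define the holomorphic functions

$$\Delta=\frac{\xi(p)-\xi(p')}{p-p'},\qquad\Pi=\frac{p^m-p'^m}{p-p'}=\prod_{\omega^m=1,\ \omega\ne1}(p-\omega p'),$$

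and put $\Phi=\mathbf l\cdot\Delta$ and $\Lambda=\mathbf l\cdot\beta$. The matrix $1-L$ is invertible on the spectral subspace complementary to $\mathbf r$. Equation (18) therefore becomes

$$\Delta=\Phi\,\mathbf r+\Pi\cdot(\text{a holomorphic vector}),\qquad(1-\mu)\,\Phi=-\Pi\Lambda.\tag{23}$$

First, $\Lambda(0,0)\neq0$. On the diagonal $p'=p$, the vector $\Delta$ vanishes to order exactly $\nu-1$, while $\Pi$ vanishes to order $m-1>\nu-1$. So $\Phi(p,p)$ has order exactly $\nu-1$. The function $\Lambda$ is holomorphic in the values of $(z,\xi)$ at $p$ and $p'$. If $\Lambda(0,0)=0$, then $\Lambda(p,p)=O(p^\nu)$. Equation (23) would give $1-\rho(p)=O(p^m)$ for $p>0$, contradicting (17).

Second, $\Phi(0,0)\neq0$. Since $\Lambda$ is a unit, $\Phi$ divides $\Pi$ in the ring of convergent power series, which has unique factorization. If $\Phi$ were not a unit, it would vanish on one of the lines $p=\omega p'$. By (23), $\Delta$ would vanish on that line as well, contradicting the minimality of $m$.

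It follows that $1-\mu=U\Pi$ with $U$ holomorphic and $U(0,0)\neq0$. For $p=|p|e^{\mathrm i\vartheta}$ this reads

$$1-\rho(p)=U(p,p^*)\,|p|^{m-1}\,\frac{\sin m\vartheta}{\sin\vartheta}.\tag{24}$$

Taking $p>0$ shows that $U(0,0)>0$.

Third, $m=2$. Suppose $m\ge3$, and take a small $p$ with $0<\vartheta<\pi/2m$. The point $\tilde p=e^{2\pi\mathrm i/m}p$ corresponds to the same $z$, and its argument lies in $(0,\pi)$. By (24), $\rho(\tilde p)<1$. The kernel (15), evaluated at $\tilde p$ and with diagonal $g_i(\tilde p)$, then has square-summable rows. By analytic continuation it satisfies $\mathcal G\,(z-A)=1$ entrywise. Since $z-A$ is invertible, this kernel equals $\mathcal G(z)$. By (11), $R_e(\tilde p)=R_e(p)$ for all $e$ and an open set of $p$. This again contradicts minimality.

Thus $z=s+p^2$ and $1-\mu=U\cdot(p+p')$. For every small $p$ with $\operatorname{Re}p>0$ we have $\rho(p)<1$. By (13) the kernel (15) is then bounded, and by continuation it is a two-sided inverse of $z-A$. Near $s$, the spectrum therefore lies in $(-\infty,s]$.

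For two such points, $|M(p,p')^n|\le\big(B(p)^nB(p')^n\big)^{1/2}$, with products and roots taken entrywise. The sum over paths converges absolutely and gives

$$N\tau\big(\mathcal G(z)\mathcal G(z')^\top\big)=\sum_ig_i(p)g_i(p')+\sum_{e,f}c_e(p)c_e(p')J_e^2\,\big((1-M)^{-1}\big)_{ef}\,\beta_f.$$

The Perron projection of $M(0,0)$ has positive entries, and the vectors $c(0)$ and $b(0)$ are real and non-zero. Hence

$$\tau\big(\mathcal G(s+p^2)\,\mathcal G(s+p'^2)^\top\big)=\frac{\Psi(p,p')}{p+p'},\qquad\Psi\text{ holomorphic},\quad\Psi(0,0)>0.\tag{25}$$

This is the singularity of the reciprocal fully connected model. Section S2 inverts the Laplace transforms and solves (7) and (8) at long times, which completes the proof of Theorem 1.

### 3.3 Aging with two antagonistic factions

We now prove Theorem 2, without assuming $\chi<\infty$. Replacing $A$ by $\hat A$ changes $h$ by at most a constant factor. It leaves unchanged the spectrum, the $g_i$ and the products $\mathcal G_{vv'}\mathcal G_{v'v}$. We therefore work with $\hat A$.

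**Location of the spectrum.** Let $s_0=\|S_-\|+\|X\|$. For $\operatorname{Re}z>s_0$, the operator $Y=(z-S_-)^{-1}X^\top$ has norm less than one. In this half-plane, $z-\hat A$ is invertible exactly when the Schur complement

$$\Sigma(z)=z-S_++X(z-S_-)^{-1}X^\top$$

is invertible. Since $\operatorname{Im}\Sigma=(\operatorname{Im}z)(1-Y^*Y)$, the spectrum there is real.

For real $z>s_0$ we have $\inf\operatorname{spec}\Sigma(z)\le z-\|S_+\|+\|X\|$, because the spectrum of $S_+$ is symmetric about zero. By (19), this infimum is negative just above $s_0$. It is positive for large $z$. Hence $s>s_0$, and $\Sigma(z)$ is positive for $z>s$. The block $\mathcal G_+=\Sigma^{-1}$ of the resolvent thus satisfies $\mathcal G_+\ge c$ on $(s,s+1)$ for some constant $c>0$.

**Boundedness of the responses.** Take $z\in(s,s+1)$ and an edge $e=(i,j)$ inside $V_+$, so that $w_e>0$. The corresponding $2\times2$ minor of $\mathcal G_+-c$ is non-negative:

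$$(g_i-c)(g_j-c)\ge\frac{u_e^2}{w_e}=g_ig_j-\frac{u_e}{w_e}.$$

This gives $u_e\ge cw_eg_i>0$. Then $u_e^2\le w_eg_ig_j$ gives $g_j\ge c^2w_eg_i$.

Suppose that one $g_i$ with $i\in V_+$ diverges as $z\downarrow s$. By connectedness they all do, and $u_e\to\infty$ on every edge inside $V_+$. Along a non-backtracking path in the lift of $V_+$, Eqs. (11) and (12) give

$$\mathcal G_{vv'}^2=g_vg_{v'}\prod_l\frac{u_{e_l}}{1+u_{e_l}}.$$

Each factor in the product tends to one. The number of such paths grows exponentially with their length, because there are two independent cycles. For $z$ close to $s$, a row of $\mathcal G(z)$ would then fail to be square-summable, which is impossible. So the Puiseux series at $s$ of the $g_i$ with $i\in V_+$ have no poles.

**Integrability.** These series have real coefficients. For small $\zeta=z-s$ with $\operatorname{Re}\zeta>0$, it follows that

$$|\operatorname{Im}g_i|\lesssim|\operatorname{Im}p|\le|\operatorname{Im}\zeta|\,|\zeta|^{1/m-1}.$$

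Take the trace of $\operatorname{Im}\mathcal G_+=-(\operatorname{Im}\zeta)\,\mathcal G_+(1-Y^*Y)\mathcal G_+^*$. Since $\|Y\|$ stays away from one for $\operatorname{Re}z\ge s$, we get $\|\mathcal G_+\|_2^2\lesssim|\zeta|^{1/m-1}$. The other three blocks of the resolvent are $-Y\mathcal G_+$, $\mathcal G_+Y^\top$ and $(z-S_-)^{-1}-Y\mathcal G_+Y^\top$. So the same bound holds for $F$.

Away from $s$, the function $F$ is bounded on $\operatorname{Re}z\ge s$ and is $O(|z|^{-2})$ at infinity. By Plancherel's theorem,

$$\int_0^\infty e^{-2\delta t}h(t)\,dt=\frac1{2\pi}\int_{\mathbb R}F(s+\delta+\mathrm i\omega)\,d\omega.$$

The right side stays bounded as $\delta\downarrow0$. Thus $\chi<\infty$, which proves Theorem 2.

### 3.4 Examples

*One antagonistic node.* On the complete graph with five nodes, couple four of them reciprocally with unit strength, and set $J_{i5}=-J_{5i}=\alpha>0$. Then $\|S_+\|=2\sqrt2$, $S_-=0$ and $\|X\|=2\alpha$. For $\alpha<1/\sqrt2$ we have $D_c>0$ and the aging law (2), although 40% of the edges are of predator–prey type.

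*One antagonistic edge.* On the same graph, make a single edge antisymmetric and all the others reciprocal. The couplings are not balanced, so $D_c=0$ however weak that edge is.

*Two equal factions.* Take two copies of a connected regular graph of degree at least two, with identical reciprocal couplings. Join corresponding nodes by couplings $\alpha$ from the second copy to the first and $-\alpha$ in reverse. This instance is balanced, but an automorphism preserving the $w_e$ exchanges the factions. By Theorem 1(a), $D_c=0$. The construction is that of [6, 7], where aging survives. The covering tree, however, has none of the four-cycles that tie the two copies together.

*Leaves.* Some restriction on the degrees is necessary. Take a $K$-regular graph with $K\ge3$ and unit couplings. Attach a leaf to each node by couplings $\alpha$ and $-\alpha$, with $\alpha>\sqrt{K-1}$. Then $A$ decomposes into the blocks $\left(\begin{smallmatrix}x&\alpha\\-\alpha&0\end{smallmatrix}\right)$, where $x$ follows the Kesten–McKay law. These blocks are uniformly diagonalizable, with eigenvalues $x/2\pm\mathrm i\sqrt{\alpha^2-x^2/4}$. Hence $h(t)=O(t^{-3/2})$ and $D_c>0$, although the rightmost points of the spectrum are not real.

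## 4 Conclusions

The Gaussian cavity equations carry responses and correlations with different weights, and aging at positive temperature requires both to be marginal at once. On graphs of minimum degree at least three, for sign-symmetric or non-degenerate instances, this forces signed detailed balance. It also forces a real square-root edge, so the only possible aging law is that of Cugliandolo and Dean. The loss of aging found by Crisanti and Sompolinsky thus extends to every unbalanced instance in this class. Antagonistic networks with a dominant faction form an exception, which persists under small changes of the couplings that preserve balance.

The results also apply to the linear model of [9] with constant damping $\lambda>s$. Its stationary variance is $2D\int_0^\infty e^{-2(\lambda-s)t}h(t)\,dt$. Within the same class of instances, this variance diverges at the stability threshold whenever the couplings are unbalanced.

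Several cases remain open. For two factions there is a gap between the necessary conditions of Theorem 1 and the sufficient condition (19). We have not classified instances with one-way edges or nodes of degree below three, nor degenerate instances with antagonistic edges. The temperature $D=D_c$ is not treated. Finally, our statements concern a fixed instance and its large covers, and the relaxation rate in Section 2.2 is not uniform over instances. If the couplings are independent and $N\to\infty$ is taken before $t\to\infty$, rare nearly balanced regions may restore slow dynamics. That limit requires a separate analysis.

# Supplemental Material

## S1 Irreducibility at the threshold

### S1.1 Reducibility implies degeneracy

We use the notation of Section 2.4.2. Suppose that $B(0)$ is reducible. Then some non-empty proper set $\mathcal C$ of directed edges is closed under allowed turns. Let

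$$\mathcal O=\{e\in\mathcal C:\bar e\notin\mathcal C\}.$$

If $\mathcal O$ were empty, $\mathcal C$ would be invariant under reversal. The allowed turns connect the edges at each node and $G$ is connected, so $\mathcal C$ would contain every edge. Hence $\mathcal O\ne\emptyset$.

The set $\mathcal O$ is also closed under allowed turns. Indeed, let $e\in\mathcal O$ and let $e\to f$ be allowed. Then $f\in\mathcal C$, while $\bar f\in\mathcal C$ would imply $\bar e\in\mathcal C$.

Let $Q$ be the set of nodes entered by an edge $e\in\mathcal O$ with $R_e(0)=0$. Let $P$ be the set of nodes entered by an edge $e\in\mathcal O$ with $R_e(0)\ne0$, where a pole counts as non-zero. In the second case every turn out of $e$ is allowed. So a node of $P$ is entered by exactly one edge of $\mathcal O$, and all its other edges belong to $\mathcal O$ with the outward orientation. In particular, $P\cap Q=\emptyset$.

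If $Q$ were empty, we would have $|\mathcal O|=|P|$, although at least $2|P|$ edges of $\mathcal O$ leave nodes of $P$. Hence $Q\neq\emptyset$. All nodes of $Q$ are singular.

Fix $j\in Q$. The edge $e=(j,\pi(j))$ belongs to $\mathcal O$ and $R_e$ has a pole, so $\pi(j)\in P$. Let $P_j$ be the set of nodes reached from $\pi(j)$ along edges of $\mathcal O$ without leaving $P$. Each node of $P_j$ has a single incoming edge, and all its other edges lead to $P_j\cup Q$. So $P_j$ is a tree and a component of $G-Q$. The only edge of $\mathcal O$ entering it from outside is $e$, so different nodes $j$ give different components.

Define $\psi$ on $P_j$ by $\psi(\pi(j))=1$ and $\psi(l)=\psi(k)J_fR_f$ for each $f=(k,l)\in\mathcal O$ inside $P_j$. None of these $R_f$ has a pole, because a singular node $k\in P$ is entered from $\pi(k)$. By (10), every $l\in P_j$ satisfies

$$z\psi(l)-\sum_{k\in P_j\cap\partial l}\psi(k)J_{kl}=\frac{\delta_{l,\pi(j)}}{R_e}+\psi(l)\sum_{\substack{f\in\mathcal O\\\text{from }l\text{ to }Q}}w_fR_f.$$

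The right side vanishes at $p=0$. Thus $z_0$ is an eigenvalue of the coupling matrix of each of the $|Q|$ trees $P_j$. Since $\operatorname{Re}z_0=s>0$, the instance is degenerate.

### S1.2 Sign-symmetric instances

The functions $g_i$ depend only on the $w_e$. If all $w_e>0$, they coincide with the diagonal resolvent entries of the self-adjoint operator with weights $\sqrt{w_e}$. Each $g_i$ is then the Stieltjes transform of a compactly supported probability measure on $\mathbb R$. That measure is supported in $(-\infty,s]$, because $g_i$ is holomorphic for $\operatorname{Re}z>s$.

Such a transform has non-zero imaginary part off the real axis. It is positive and decreasing on $(s,\infty)$. So it cannot tend to zero at $z_0$, and no node is singular. Section S1.1 showed that reducibility requires a singular node. Hence $B(0)$ is irreducible.

### S1.3 Non-degenerate instances

Consider a degenerate instance, with minimum and maximum degrees $d_{\min}$ and $d_{\max}$. A tree with a non-zero eigenvalue has at least two leaves. As a component of $G-Q$, it therefore sends at least $2(d_{\min}-1)$ edges to $Q$. The set $Q$ receives at most $d_{\max}|Q|$ edges. So degeneracy requires $d_{\max}\ge2d_{\min}-2$, which excludes all regular graphs of degree at least three.

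On a general graph, a leaf of such a tree has at least two neighbours in $Q$, so $|Q|\ge2$. Degeneracy thus requires two disjoint subtrees with a common non-zero eigenvalue. The characteristic polynomial of a tree depends only on its products $w_e$. Multiplying the products on one tree by $t>0$ multiplies its eigenvalues by $\sqrt t$, and only finitely many $t$ produce a coincidence. There are finitely many pairs of subtrees, so by Fubini's theorem the degenerate products form a null set.

## S2 Long-time asymptotics

### S2.1 Inversion of the Laplace transforms

By Section 3.1, the line $\operatorname{Re}z=s$ meets the spectrum only at $s$. By Section 3.2, the spectrum near $s$ lies in $(-\infty,s]$. By compactness there is $\epsilon>0$ such that $s+\zeta$ is in the resolvent set whenever $\zeta\ne0$ and $|\arg\zeta|\le\pi/2+\epsilon$. Throughout this sector,

$$F(s+\zeta)\lesssim|\zeta|^{-1/2}.$$

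This follows from (25) near zero, from the Neumann series near infinity, and from continuity in between.

Let $\Gamma$ consist of the rays $\arg\zeta=\pm(\pi/2+\epsilon)$, $|\zeta|\ge1$, joined by the unit arc through $\zeta=1$ and oriented upwards. The holomorphic functional calculus gives

$$t^{3/2}H(rt,t)=\int_\Gamma\!\int_\Gamma e^{r\zeta+\zeta'}\;t^{-1/2}\,\tau\big(\mathcal G(s+\zeta/t)\,\mathcal G(s+\zeta'/t)^\top\big)\,\frac{d\zeta\,d\zeta'}{(2\pi\mathrm i)^2}.$$

By Cauchy–Schwarz, the factor after the exponential is $O(|\zeta\zeta'|^{-1/4})$, uniformly in $t$. By (25), it converges to

$$\frac{\Psi(0,0)}{\sqrt\zeta+\sqrt{\zeta'}}=\frac{\Psi(0,0)}\pi\int_0^\infty\frac{\sqrt x\,dx}{(\zeta+x)(\zeta'+x)}.$$

Dominated convergence and the residue theorem now give, locally uniformly in $r>0$,

$$t^{3/2}H(rt,t)\to\frac{\Psi(0,0)}\pi\int_0^\infty\sqrt x\,e^{-(1+r)x}dx=\frac{\Psi(0,0)}{2\sqrt\pi}\,(1+r)^{-3/2}.$$

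This completes the proof of Theorem 1(b).

### S2.2 The aging regime

The last step follows the reciprocal case [1, 2]. Let $0\le D<D_c$ and $q=1-2D\chi=1-D/D_c$. The solution of (8) is

$$\varphi=\sum_{n\ge1}(2D)^{n-1}h^{*n},\qquad\int_0^\infty\varphi=\frac\chi q.$$

Since $h(t)\sim c_0(2t)^{-3/2}$, splitting each convolution at $t/2$ shows by induction that $h^{*n}(t)/h(t)\to n\chi^{n-1}$. Among $n$ non-negative numbers with sum $t$, one is at least $t/n$. Therefore

$$h^{*n}(t)\le n\chi^{n-1}\sup_{u\ge t/n}h(u)\lesssim n^{5/2}\chi^{n-1}t^{-3/2}.$$

Dominated convergence gives $\varphi(t)\sim h(t)/q^2$.

Now evaluate (7) at $(rt,t)$ with $r>1$, using $|H(t,t')|\le\sqrt{h(t)h(t')}$. For $0\le u\le t/2$, the ratio $H(rt-u,t-u)/H(rt,t)$ is bounded for large $t$, and it tends to one at fixed $u$. This part of the integral is thus asymptotic to $(\chi/q)H(rt,t)$. The part with $t/2\le u\le t$ is at most a constant times

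$$t^{-3/2}\,t^{-3/4}\int_0^{t/2}h(u)^{1/2}du=O(t^{-2}),$$

and is negligible.

The right side of (7) is therefore asymptotic to $(1+2D\chi/q)H(rt,t)=H(rt,t)/q$. Hence

$$C(rt,t)\sim q\,\frac{H(rt,t)}{\sqrt{h(rt)h(t)}}\longrightarrow q\,\Big(\frac{2\sqrt r}{1+r}\Big)^{3/2},$$

which is Theorem 1(c).
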